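\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\smax}{smax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\begin{document}

\title{The Computation--Communication Region of Convex Federated Learning with Bounded Gradient Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), each user can afford a limited number of local trainings and a limited number of uploads to the base station (BS). In this paper, we determine the smallest loss that can be guaranteed when the data size and both budgets vary from user to user, for convex smooth losses with bounded gradient divergence. Our lower bound covers randomized algorithms with adaptive scheduling and messages of any size. Our algorithm attains it with budgets enlarged by a polylogarithmic factor. The answer contains a threshold. A user who cannot afford a certain number of local trainings needs quadratically more uploads, however powerful the other users are. As a consequence, the optimal computation and the optimal communication cannot be attained together: with $N$ users, every algorithm may have to lose a factor of order $\sqrt N$ in one of them. We also obtain closed forms for the best number of local trainings per upload, and for the optimal loss under joint energy and delay constraints on a shared band.
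\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} devices that take part in federated learning (FL) \cite{mcmahan} spend their batteries on two things. They compute gradients of their own losses, and they upload results to a base station (BS). More computation can replace some communication. When the users have similar data, one user can also compute on behalf of another. A system designer needs to know how far these substitutions go.

Earlier work falls into two groups. The first tunes a given algorithm. Wang \emph{et al.} \cite{wang} bounded the loss of FedAvg in terms of the gradient divergence and adapted the aggregation period to a resource budget. Yang \emph{et al.} \cite{yang} minimized energy under a latency constraint. Yan \emph{et al.} \cite{yan}, whose paper is our starting point, asked for the optimal numbers of local trainings and aggregations in closed form under delay and energy constraints. These works optimize an upper bound for one method, so they do not tell what the budgets permit. We take the question from \cite{yan}, but use none of its bounds.

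The second group studies complexity. Lower bounds on communication rounds were proved in \cite{arjevani}, and the effect of heterogeneity on local updates was analyzed in \cite{wps,patel24,patel26}. Woodworth and Srebro \cite{ws} found the number of gradient or proximal calls needed for a finite sum, and unequal smoothness constants were treated in \cite{wangzhang}. Local training was combined with client sampling in \cite{grudzien}. For users with similar \emph{Hessians}, Kovalev \emph{et al.} \cite{kovalev} attained the optimal numbers of rounds and of gradient calls at once, with one node doing all the heavy work.

However, these lower bounds either restrict one resource at a time or give all users the same number of steps in every round. They leave open whether a weak user can hand its local training to a strong one and still upload rarely. We show that under bounded gradient divergence it cannot, and we find all the budgets that suffice. Our contributions are the following.

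\begin{itemize}
\item We give two explicit inequalities that decide whether given per-user budgets suffice for excess loss $\eps$. They are necessary up to a constant factor in $\eps$ (Theorem~\ref{th:low}), and sufficient up to a further polylogarithmic factor in the budgets (Theorem~\ref{th:up}).
\item The main tool is a pair of convex losses with close gradients, in which only one user can start each piece of work, while anybody can finish it. That user must either finish the piece itself or upload. This couples the two resources.
\item For equal users, the feasible region has two corners, and no compromise between them exists. We derive the optimal number of local trainings per upload and the optimal loss under energy and delay constraints. We also show that using few rounds forces $\sqrt N$ times more total computation, in contrast with \cite{kovalev}.
\end{itemize}

Section II describes the model. Section III gives the lower and upper bounds, and Section IV derives the trade-off. Section V contains an example and Section VI concludes. The longer proofs are in the appendices.

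\section{System Model and Problem Formulation}

\begin{table}[!t]
\caption{Main notations}
\centering
\begin{tabular}{cl}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$N$, $p_i$ & Number of users, data share of user $i$\\
$F_i$, $F$ & Local and global loss\\
$\beta$, $\delta$ & Smoothness, gradient divergence\\
$B$, $\eps$ & Bound on $\|w^*\|$, target excess loss\\
$T_i$, $K_i$ & Budgets for local trainings and uploads\\
$S$, $H$ & $\sqrt{\beta B^2/\eps}$ and $\delta B/\eps$\\
$\Lambda$ & $\ln(2+N+S+H)$\\
$E_{tr}$, $E_{cm}$ & Energy of one local training, one upload\\
$t_{tr}$, $t_{cm}$ & Delay of one local training, one upload\\
\hline
\end{tabular}
\end{table}

\subsection{Global and Local Updates}
User $i$ holds a share $p_i\in(0,\frac12]$ of the data and a loss $F_i:\mathbb{R}^d\to\mathbb{R}$. The global loss is $F=\sum_{i=1}^Np_iF_i$. Norms are Euclidean, $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides fixed powers of $\Lambda$ (see Table I).

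\begin{assumption}\label{as}
Every $F_i$ is convex and $\beta$-smooth. For all $i$ and $w$, $\|\nabla F_i(w)-\nabla F(w)\|\le\delta$. The loss $F$ has a minimizer $w^*$ with $\|w^*\|\le B$.
\end{assumption}

A run of an algorithm is a finite sequence of events of two kinds.
\begin{enumerate}
\item \emph{Local training:} a user $i$ chooses a point $w$ and obtains $F_i(w)$ and $\nabla F_i(w)$.
\item \emph{Upload:} a user sends a message of any size to the BS, which forwards it to everybody at no cost.
\end{enumerate}
The \emph{schedule} lists the kind and the user of each event. The next entry, and the decision to stop, may depend on the whole history. A user's points and messages are measurable functions of a shared random seed, the schedule so far, the earlier uploads and its own training results. The BS finally outputs $\hat w$, a function of the seed, the schedule and the uploads. All points lie in a ball whose radius the algorithm may choose freely, but independently of $d$. No linear-span condition is imposed.

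\subsection{Energy and Delay Model}
A user who trains $T$ times and uploads $K$ times spends the energy $E_{tr}T+E_{cm}K$. When delay matters, we divide the run into \emph{rounds}, or global aggregations. In a round the users train in parallel, and then some of them upload once. The \emph{depth} of a run is the sum over its rounds of the largest number of trainings by one user. On a shared band, the delay is $t_{tr}$ times the depth plus $t_{cm}$ times the number of uploads.

\subsection{Problem Formulation}
Given $\mathbf T=(T_i)$ and $\mathbf K=(K_i)$, we study
\begin{equation}\label{eq:prob}
\mathcal{E}(\mathbf T,\mathbf K)=\inf_{\text{algorithms}}\ \sup_{d,\,F_1,\dots,F_N}\E F(\hat w)-F(w^*).
\end{equation}
The supremum is over losses satisfying Assumption~\ref{as}. On each such instance, user $i$ may train at most $T_i$ times and upload at most $K_i$ times in expectation. We take $T_i\ge K_i\ge1$. Uploads beyond $T_i$ do not help, as noted in Appendix~B.

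\section{Convergence Analysis of FL}

\subsection{Conditions on the Budgets}
Fix $\eps>0$, and let $S=\sqrt{\beta B^2/\eps}$ and $H=\delta B/\eps$. The threshold $\sqrt{p_i}S$ divides the users into three classes:
\begin{align*}
\cA&=\{i:T_i<\sqrt{p_i}S\},\\
\cB&=\{i:K_i<\sqrt{p_i}S\le T_i\},\\
\cC&=\{i:\sqrt{p_i}S\le K_i\}.
\end{align*}
Put $P=\sum_{i\in\cA}p_i$ and $W=\max\{1,P^2H^2\}$.

\begin{definition}
The budgets are \emph{$\eps$-adequate} if
\begin{equation}\label{eq:C1}
H^2\Big(\sum_{i\in\cA}\frac{p_i^2}{K_i}+\sum_{i\in\cB}\frac{p_i^2}{K_i^2}\Big)\le1
\end{equation}
and, when $\cA$ is not empty,
\begin{equation}\label{eq:C2}
\sum_{i=1}^N\min\Big\{\frac{K_i}{W},\frac{T_i}{\sqrt P\,S}\Big\}\ge1 .
\end{equation}
\end{definition}

In \eqref{eq:C1}, a user below the threshold is charged $1/K_i$, as if it trained only once per upload. At the threshold the charge drops to $1/K_i^2$. The users in $\cA$ leave $\sqrt P S$ trainings to be done by helpers, who must upload $W$ times while doing them. Condition \eqref{eq:C2} says that this job can be shared out. A helper's share is limited by the scarcer of its two resources.

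\subsection{Lower Bound}
A \emph{chain} consists of coordinates split into ordered \emph{stages}, a set of \emph{holders} for each stage, a function $f_i$ for each user, and a tolerance $\eta>0$. A stage is \emph{small} at $z$ if its coordinates are at most $\eta$ in absolute value. We require the following whenever all stages after the $k$th are small at $z$. Let $k'=k+1$ if user $i$ holds stage $k+1$, and $k'=k$ otherwise. Then $\nabla f_i(z)$ vanishes on the stages after $k'$, and setting those stages to zero changes neither $f_i(z)$ nor $\nabla f_i(z)$. In words, only a holder can reveal the next stage.

\begin{lemma}[Gated chain]\label{le:gate}
For all integers $n,m\ge1$ there are functions $G$ and $h$, on coordinates arranged in $n$ blocks of $m+2$ stages, with the following properties.
\begin{enumerate}
\item $G$ and $G+h$ are convex, $O(m^2)$-smooth and $O(m\sqrt n)$-Lipschitz, while $h$ is $2$-Lipschitz.
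\item $G$ and $h$ have a common minimizer $z^*$ with $\|z^*\|^2=300n^3$. If the last stage is small at $z$, then $h(z)\ge h(z^*)+n$.
\item Give $G+h$ to a group $\cG$ of users and $G$ to the others. This is a chain in which $\cG$ holds the first stage of each block and everybody holds all other stages.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof: See Appendix A.}\hfill$\square$

The function $h$ resembles the maximum of linear functions used by Nemirovski and Yudin \cite{ny}. With linear pieces, however, a member of $\cG$ could ignore $G$ and uncover the first stages of all blocks in $n$ steps. We therefore make each piece stop decreasing until its block has been traversed. This makes $h$ nonconvex, and $G$ is designed to restore convexity without revealing anything.

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ such that $\mathcal{E}(\mathbf T,\mathbf K)\ge c\eps$ whenever the budgets are not $\eps$-adequate.
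\end{theorem}
\noindent\textit{Proof: See Appendix B.}\hfill$\square$

The hard losses share a minimizer and are $\sqrt{\beta\eps/\min_ip_i}$-Lipschitz. Hence Theorem~\ref{th:low} also holds under the $\rho$-Lipschitz assumption of \cite{wang,yan} when $\rho$ is at least this value.

\subsection{Upper Bound}
We split $F$ into \emph{terms} $f_j$, each with a weight $P_j$ and a rate $q_j\ge1$.
\begin{itemize}
\item Each $i\in\cC$ gives the term $p_iF_i$, with weight $p_i$ and rate $\max\{1,\sqrt{p_i}S\}$.
\item Each $i\in\cB$ gives the term $p_iF_i$, with weight $p_i$ and rate $K_i$.
\item The class $\cA$, if not empty, gives the single term $\sum_{i\in\cA}p_iF_i$, with weight $P$ and rate $\sqrt W$.
\end{itemize}
Let $\mu=\eps/B^2$ and $\gamma_j=1/(\mu q_j^2)$, and define
\[
\psi_j(u;v)=f_j(u)+\frac{\|u-v\|^2}{2\gamma_j},\qquad \phi_j(v)=\min_u\psi_j(u;v).
\]
For the terms from $\cC$ we allow only $u=v$, so that $\phi_j=f_j$. The other $\phi_j$ are Moreau envelopes, as in the smoothing of \cite{ws}. Every $\phi_j$ is convex and $\mu q_j^2$-smooth, and $\Phi=\sum_j\phi_j\le F$.

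\begin{lemma}\label{le:conv}
If \eqref{eq:C1} holds, then for all $v$ and all allowed $u_j$,
\[
F\Big(\sum_jP_ju_j\Big)\le\sum_j\psi_j(u_j;v)+\eps .
\]
\end{lemma}
\begin{proof}
The functions $P_jF-f_j$ are $P_j\delta$-Lipschitz and sum to zero. Comparing their values at $u_j$ and $v$, and using convexity, the left side is at most $\sum_j[f_j(u_j)+P_j\delta\|u_j-v\|]$. By Young's inequality this exceeds $\sum_j\psi_j(u_j;v)$ by at most $\sum\gamma_jP_j^2\delta^2/2=\frac\eps2\sum P_j^2H^2/q_j^2$, summed over the terms from $\cA$ and $\cB$. Each of the two classes contributes at most $\eps/2$.
\end{proof}

\begin{lemma}\label{le:call}
Let the budgets be $\eps$-adequate. For each term there is a procedure, named a \emph{call}, that takes $v$ with $\|v\|\le B$ and returns $\hat g_j$ and $u_j$ with
\begin{gather*}
\|\E\hat g_j-\nabla\phi_j(v)\|\le b_j,\quad \E\|\hat g_j-\nabla\phi_j(v)\|^2\le\sigma_j^2,\\
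\E\psi_j(u_j;v)\le\phi_j(v)+e_j .
\end{gather*}
Here $\sum_je_j=O(\eps)$ and
\begin{equation}\label{eq:V}
V:=\Big(\sum_jb_j\Big)^2+2\sum_j\frac{\sigma_j^2}{q_j}=O(\mu\eps).
\end{equation}
Making $q_j$ calls to every term $j$ costs user $i$ at most $\tO(T_i)$ trainings and $\tO(K_i)$ uploads in expectation.
\end{lemma}
\noindent\textit{Proof: See Appendix C.}\hfill$\square$

In a call to the term from $\cA$, a randomly drawn helper trains on its own loss, and the users in $\cA$ correct it with sampled gradients. This combines accelerated proximal steps \cite{ms,kovalev} with multilevel debiasing \cite{bg,asi}.

Algorithm~\ref{alg} minimizes $\Phi$ over $X=\{x:\|x\|\le B\}$ with $\tO(q_j)$ calls to term $j$. Its inner loop is a variant of Katyusha \cite{katyusha,lkat} with one anchor per term, as in \cite{wangzhang}. Its outer loop is recursive regularization \cite{az}. The parameters are
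\begin{gather*}
Z=6\Big(\sum_jq_j^2\Big)^{1/2},\quad\theta=1/Z,\quad\pi_j=3q_j\theta\le\tfrac12,\\
L=\lceil2\log_2(2+2S^2+H)\rceil .
\end{gather*}

\begin{algorithm}[!t]
\caption{FL with Per-User Budgets}\label{alg}
\begin{algorithmic}[1]
\STATE $c_0\gets0$
\FOR{$\ell=0,\dots,L-1$}
\STATE $\lambda\gets2^\ell\mu$; set $z$ and all $x_j,y_j$ to $c_\ell$
\STATE Call every term at $c_\ell$ and store the gradient as $s_j$
\FOR{$\lceil3Z\ln(Z^2L)\rceil$ iterations}
\STATE $v_j\gets\theta z+\pi_jx_j+(1-\theta-\pi_j)y_j$ for all $j$
\STATE Draw independent $\xi_j,\xi_j'\sim\mathrm{Bernoulli}(\pi_j)$
\STATE If $\xi_j=1$, call term $j$ at $v_j$ to get $\hat g_j$
\STATE $g\gets\sum_j[s_j+\xi_j(\hat g_j-s_j)/\pi_j]$
\STATE If $\xi_j'=1$, set $x_j\gets y_j$ and renew $s_j$ by a call at $x_j$
\STATE $z^+\gets\argmin\limits_{x\in X}\ \theta\langle g,x\rangle+\frac{\theta\lambda}2\|x-c_\ell\|^2+\frac\lambda2\|x-z\|^2$
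\STATE $y_j\gets v_j+\theta(z^+-z)$ for all $j$; then $z\gets z^+$
\ENDFOR
\STATE $c_{\ell+1}\gets z$
\ENDFOR
\STATE Call every term at $c_L$ and output $\hat w=\sum_jP_ju_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
If the budgets are $\eps$-adequate, Algorithm~\ref{alg} satisfies $\E F(\hat w)-F(w^*)=O(\eps)$. In expectation, user $i$ trains $\tO(T_i)$ times and uploads $\tO(K_i)$ times.
\end{theorem}
\noindent\textit{Proof: See Appendix D.}\hfill$\square$

\section{Optimal Trade-off between Local Trainings and Uploads}

\subsection{Arbitrary Users}
Let $\eps^*(\mathbf T,\mathbf K)$ be the infimum of all $\eps$ for which the budgets are $\eps$-adequate. It is positive because \eqref{eq:C2} fails for small $\eps$. It is finite because all users are in $\cC$ for large $\eps$. Applying Theorem~\ref{th:low} below $\eps^*$, and Theorem~\ref{th:up} at an adequate $\eps\le2\eps^*$, solves \eqref{eq:prob}.

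\begin{theorem}\label{th:main}
For all data shares and budgets as in Section II,
\[
\mathcal{E}(\mathbf T,\mathbf K)\ge c\,\eps^*\quad\text{and}\quad
\mathcal{E}\big(\tO(\mathbf T),\tO(\mathbf K)\big)=O(\eps^*).
\]
\end{theorem}

This also settles the case in which every user has its own battery, processor and channel. No user can spend more than its whole battery on either activity, and it can spend half on each.

\subsection{Equal Users}
\begin{corollary}\label{co:eq}
If $p_i=1/N$, $T_i=T$ and $K_i=K$ for all $i$, then
\begin{multline}\label{eq:closed}
\eps^*(T,K)=\min\Big\{\frac{\beta B^2}{NK^2},\ \max\Big\{\frac{\beta B^2}{NT^2},\frac{\delta B}{\sqrt N K}\Big\},\\
\max\Big\{\frac{\beta B^2}{N^2T^2},\frac{\delta B}{\sqrt{NK}}\Big\}\Big\},
\end{multline}
and the budgets are $\eps$-adequate for every $\eps\ge\eps^*$.
\end{corollary}
\begin{proof}
All users are in one class. In $\cC$, where $K\ge S/\sqrt N$, there is no further condition. In $\cB$, where $T\ge S/\sqrt N$, the condition is $K\ge H/\sqrt N$. In $\cA$, the conditions are $K\ge H^2/N$ and $T\ge S/N$. This last pair suffices in every class, since it gives $K\ge\sqrt K\ge H/\sqrt N$. Solving for $\eps$ gives \eqref{eq:closed}.
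\end{proof}

Suppose that $N\le H^2\le S$. The adequate budgets then form the union of two quadrants, with corners
\begin{equation}\label{eq:corners}
(T,K)=\Big(\frac S{\sqrt N},\frac H{\sqrt N}\Big)\quad\text{and}\quad(T,K)=\Big(\frac SN,\frac{H^2}N\Big).
\end{equation}
At the first corner every user trains for itself. At the second the users take turns in training for everybody. If $H\ge N$, every algorithm exceeds one of the two separately optimal budgets, $S/N$ and $H/\sqrt N$, by a factor of order $\sqrt N$.

We now compare the energies of the two corners. Up to constant and logarithmic factors, the energy-optimal number $\tau=T/K$ of local trainings per upload is
\begin{equation}\label{eq:tau}
\tau^*=\begin{cases}
\dfrac SH=\dfrac{\sqrt{\beta\eps}}{\delta},&\dfrac{E_{cm}}{E_{tr}}\ge\dfrac{\sqrt NS}{H^2},\\[2ex]
\dfrac S{H^2}=\dfrac{\sqrt{\beta\eps^3}}{\delta^2B},&\text{otherwise}.
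\end{cases}
\end{equation}
Thus the prices only select one of two values.

\subsection{Delay Constraints}
\begin{corollary}\label{co:delay}
Let $p_i=1/N$ and $t_{tr}\le t_{cm}$. Limit each user's expected energy to $E_{tot}$, and the expected delay on a shared band to $t_{tot}$. Put
\[
T=\frac{E_{tot}}{E_{tr}},\qquad K=\min\Big\{T,\frac{E_{tot}}{E_{cm}},\frac{t_{tot}}{Nt_{cm}}\Big\},
\]
and assume $K\ge1$. Then the worst-case excess loss of every algorithm is at least a constant times
\begin{equation}\label{eq:delay}
\eps^*(T,K)+\beta B^2t_{tr}^2/t_{tot}^2 .
\end{equation}
Algorithm~\ref{alg} attains this order with energy $\tO(E_{tot})$ and delay $\tO(t_{tot})$.
\end{corollary}

With a dedicated channel for each user, as in \cite{yan}, the communication delay counts rounds instead of uploads.

\begin{corollary}\label{co:rounds}
Let $p_i=1/N$, $1\le R\le H^2\le S$ and $M=\min\{N,\lfloor H^2/R\rfloor\}$. Suppose that an algorithm uses, in expectation, at most $R$ rounds and at most $\sqrt MS$ trainings summed over all users. Then its worst-case excess loss is at least a constant times $\eps$.

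Conversely, let $N\le H^2$. Then excess loss $O(\eps)$ is attainable with $\tO(H)$ rounds and $\tO(\sqrt NS)$ trainings, and also with $\tO(H^2)$ rounds and $\tO(S)$ trainings.
\end{corollary}
\noindent\textit{Proofs: See Appendix E.}\hfill$\square$

So the total computation is of order $\sqrt NS$ throughout $H\le R\le H^2/N$, up to logarithms. For $H^2/N<R<H^2$ we do not know whether the lower bound of Corollary~\ref{co:rounds} is tight.

\section{Numerical Illustration}
Table II evaluates the three regimes of \eqref{eq:closed} for $N=100$, $H=100$ and $S=10^6$. Constants and logarithms are dropped, and no training experiment is involved. Starting from the second row, a substantial cut in computation forces ten times more uploads. It then costs nothing more to cut the computation by the full factor of ten. The last two rows use the same energy at $E_{cm}/E_{tr}=10^3$, in agreement with \eqref{eq:tau}.

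\begin{table}[!t]
\caption{Per-user budgets for the same excess loss}
\centering
\begin{tabular}{lccc}
\hline
Regime & $T$ & $K$ & $\tau$\\
\hline
Upload every gradient & $10^5$ & $10^5$ & $1$\\
Every user trains for itself & $10^5$ & $10$ & $10^4$\\
Users take turns & $10^4$ & $10^2$ & $10^2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have characterized, up to logarithmic factors, the per-user budgets of local trainings and uploads that suffice for convex smooth FL with bounded gradient divergence. Local training reduces a user's uploads only from a threshold on, and this benefit cannot be obtained by delegating the work. The results concern exact gradients, expected budgets, unrestricted dimension and a common bound $\delta$. User-dependent divergences, small Lipschitz constants and the gap after Corollary~\ref{co:rounds} are not settled here.

\appendices

\section{Proof of Lemma~\ref{le:gate}}
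Let $\omega(u)=\int_0^u\min\{1,v_+\}\,dv$, where $v_+=\max\{v,0\}$. This function is convex, nondecreasing, $1$-Lipschitz and $1$-smooth. It vanishes for $u\le0$, and $\omega(u)\ge u-\frac12$ with equality for $u\ge1$. Put $\eta=1/(32m^{3/2})$.

\emph{One block.} A block has coordinates $(x,y_1,\dots,y_{2m})$. Its stages are $\{x\},\{y_1\},\dots,\{y_m\}$ and $\{y_{m+1},\dots,y_{2m}\}$. With $y_0=x/\sqrt m$, define
\begin{gather*}
\Delta_k=(y_{k-1}-y_k-2\eta)_+\quad(1\le k\le2m),\\
r=\omega(6m\|\Delta\|),\quad t=\frac1{\sqrt m}\sum_{k>m}y_k,\quad s=\omega(t-1),\\
g=2\omega(r+s-x-1),\qquad \chi=-x+\omega(x-3-2s).
\end{gather*}
The map $u\mapsto\omega(\|u_+\|)$ is the Moreau envelope of the distance to the negative orthant. Hence $r$ is convex, $12m$-Lipschitz and $144m^2$-smooth. Also $s$ is convex, $1$-Lipschitz and $1$-smooth. Therefore $g$ is convex, nonnegative, $O(m)$-Lipschitz and $O(m^2)$-smooth. The function $\chi$ is $O(1)$-smooth. With $a=\omega'(x-3-2s)\in[0,1]$, we have $\|\nabla\chi\|^2\le(1-a)^2+4a^2\le4$. Moreover,
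\begin{equation}\label{eq:sat}
t\le1\ \Longrightarrow\ s=0,\quad\nabla s=0,\quad\chi\ge-\tfrac72 .
\end{equation}

We claim that $g+\chi$ is convex. Each $y_0-y_k$ is at most $\sqrt{2m}\|\Delta\|+4m\eta$. Since $x-t=m^{-1/2}\sum_{k>m}(y_0-y_k)$,
\begin{equation}\label{eq:poin}
4(x-t)\le6m\|\Delta\|+\tfrac12\le r+1 .
\end{equation}
Regard $g+\chi$ as a function $\Psi(x,s,r)$ of three free variables. It is convex and differentiable, $\partial_r\Psi\ge0$, and
\[
\partial_s\Psi=2\omega'(r+s-x-1)-2\omega'(x-3-2s).
\]
Consider a triple that comes from a point of the block. If $x\le3+2s$, the second term vanishes. Otherwise $x>3$, and $s\ge t-\frac32$ gives $x>2t$. Then \eqref{eq:poin} gives $r\ge2x-1$, so $r+s-x-1\ge1$ and the first term equals $2$. Thus $\partial_s\Psi\ge0$ in both cases. We may therefore insert the tangent inequalities of $s$ and $r$ into that of $\Psi$. This gives the tangent inequality for $g+\chi$ at every point, and proves the claim.

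\emph{All blocks.} Let
\[
\smax(a)=\max_\pi\big\{\langle\pi,a\rangle-\tfrac12\|\pi\|^2\big\},
\]
where $\pi$ ranges over probability vectors. This function is convex and nondecreasing, and it is at least $\max_la_l-\frac12$. Adding a number to all entries adds that number to its value. Its gradient is the projection of $a$ onto the simplex, which is $1$-Lipschitz. An entry lying at least $1$ below the largest has weight zero and can be deleted without changing the value or the other weights. For $z=(z_1,\dots,z_n)$, set
\begin{align*}
G(z)&=\textstyle\sum_lg(z_l),\\
h(z)&=\smax\big(\chi(z_1)-5,\ \dots,\ \chi(z_n)-5n,\ -10n\big).
\end{align*}

\emph{Property 1.} Adding $G$ to each entry makes every entry convex, so $G+h$ is convex. We have $\nabla h=\sum_l\pi_l\nabla\chi(z_l)$, and the blocks are orthogonal. Hence $h$ is $2$-Lipschitz and $O(1)$-smooth. The bounds for $G$ follow from those for $g$.

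\emph{Property 2.} In every block of $z^*$ take $x=10n$ and all $y_k=10n/\sqrt m$. Then $\|z^*\|^2=300n^3$, $r=0$, $s=10n-\frac32$, $g=0$ and $\chi=-10n$. Thus $G(z^*)=0$ and $h(z^*)=-10n-\frac12$, and both are minimum values. If the last stage is small, \eqref{eq:sat} applies to block $n$ and gives $h\ge-5n-4\ge h(z^*)+n$.

\emph{Property 3.} On a block whose stages are all small, $g=0$, $\nabla g=0$, and $\chi$ agrees with $-x$ in value and gradient. Now let the stages after $k$ be small, and let block $l$ contain stage $k+1$. The last stage of this block is small, so entry $l$ is at least $-5l-\frac72$ by \eqref{eq:sat}. The entries of later blocks are at most $\eta-5l-5$. They have weight zero, both before and after truncation. Hence later blocks affect neither $G$ nor $h$.

It remains to examine block $l$. If stage $k+1$ is $\{x\}$, the block is small, so it does not affect $G$ and affects $h$ only through $x$. If stage $k+1$ is $\{y_q\}$ with $q\le m$, then $s$, $\nabla s$ and $\Delta_{q+1},\dots,\Delta_{2m}$ vanish before and after truncation, so only $x,y_1,\dots,y_q$ matter. If stage $k+1$ ends the block, nothing in the block is truncated.\hfill$\square$

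\section{Proof of Theorem~\ref{th:low}}

\subsection{Hiding the Chains}
Take finitely many chains, indexed by $j$, with functions $f_{ij}$. Give each chain coordinate its own $d'$ coordinates of $\mathbb{R}^d$ and an independent uniform vector in $\{\pm1/\sqrt{d'}\}^{d'}$ supported on them. These vectors are orthonormal. Let $U_j$ have those of chain $j$ as columns. For scales $a_j,\varrho_j>0$, set
\begin{equation}\label{eq:emb}
F_i(w)=\sum_ja_jf_{ij}(U_j^\top w/\varrho_j).
\end{equation}

For each chain, every user and the BS have a \emph{counter}, initially $0$. A training raises the user's counter by one if the user holds the next stage. An upload raises all smaller counters to the sender's value. A chain is \emph{finished} if the BS counter ends at the last stage. The counters depend only on the schedule.

An upload changes no counter unless the sender has trained since its previous upload (or since the start). We ignore all other uploads in the counts below. In particular, a budget $K_i>T_i$ may be replaced by $T_i$.

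The next lemma adapts the random embedding argument of \cite{ws,graph}.

\begin{lemma}\label{le:hide}
Suppose the expected length of the schedule is bounded independently of $d$. If $d'$ is large enough, then with probability at least $\frac78$ the last stage of every unfinished chain is small at $\hat w$.
\end{lemma}
\begin{proof}
Choose $\ell$ so that the schedule is longer than $\ell$ with probability at most $\frac1{16}$. Fix the seed and any schedule of length at most $\ell$. Its \emph{ideal run} follows this schedule, and answers each training as if all stages beyond the user's updated counters were zero, discarding the gradient on those stages. The rules of the algorithm are extended arbitrarily to histories on which they are undefined.

By induction, all that a party sees in the ideal run is a function of the vectors in the stages up to its counters. Hence each point it chooses is independent of all later vectors. The points have bounded norm. By Hoeffding's inequality, a given later coordinate exceeds its tolerance with a probability that tends to zero as $d'\to\infty$, uniformly in the seed.

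There are at most $(2N+1)^\ell$ schedules, each with at most $\ell+1$ points. So for large $d'$, with probability at least $\frac{15}{16}$, no such excess occurs in any ideal run. On this event the chain property shows that all ideal answers are the true ones. A real run of length at most $\ell$ then coincides with the ideal run of its own schedule, and the claim follows.
\end{proof}

\subsection{Using Gated Chains}
\begin{lemma}\label{le:scale}
Let $\cG_j$ be disjoint groups with data shares $P_j$, and let $\lambda_j>0$ sum to one. Suppose that
\begin{equation}\label{eq:par}
\lambda_jn_j\le32P_j^2H^2,\qquad n_jm_j\le32\sqrt{P_j}\,S .
\end{equation}
Then the gated chains with parameters $(\cG_j,n_j,m_j)$ can be scaled to satisfy Assumption~\ref{as} and the following. For large $d'$, the expected excess loss is at least a constant times $\eps\sum\lambda_j$, summed over the chains that are finished with probability at most $\frac12$. If one group contains all users, the first condition in \eqref{eq:par} is not needed.
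\end{lemma}
\begin{proof}
In \eqref{eq:emb}, take $\varrho_j^2=\lambda_jB^2/(300n_j^3)$ and $a_j=c_1\eps\lambda_j/(P_jn_j)$, with a small absolute constant $c_1$. The common minimizer has norm $B$. The chains are orthogonal, so the smoothness is
\[
\max_jO\Big(\frac{a_jm_j^2}{\varrho_j^2}\Big)=\max_jO\Big(\frac{c_1\eps n_j^2m_j^2}{P_jB^2}\Big)=O(c_1\beta).
\]
Two losses differ by at most two copies of $h$. Their gradients therefore differ by at most
\[
4\max_j\frac{a_j}{\varrho_j}=\max_jO\Big(\frac{c_1\eps\sqrt{\lambda_jn_j}}{P_jB}\Big)=O(c_1\delta),
\]
and by zero if all users are in one group. Thus Assumption~\ref{as} holds for small $c_1$. Similarly,
\[
\|\nabla F_i\|^2=\sum_jO\Big(\frac{a_j^2m_j^2n_j}{\varrho_j^2}\Big)=O\Big(c_1^2\beta\eps\sum_j\frac{\lambda_j}{P_j}\Big).
\]
Every chain contributes a nonnegative amount to the excess loss. If its last stage is small, it contributes at least $P_ja_jn_j=c_1\eps\lambda_j$. For the chains in the sum, Lemma~\ref{le:hide} shows that this has probability at least $\frac38$.
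\end{proof}

The expectation includes the random vectors, so some fixed choice of them is at least as hard. For a set $\cU$ of users, let $\mathsf T(\cU)$ and $\mathsf K(\cU)$ count its trainings and uploads in a run.

\begin{lemma}\label{le:count}
If a gated chain $(\cG,n,m)$ is finished and $\cU\supseteq\cG$, then
\[
n-1\le\mathsf T(\cU)/m+\min\{\mathsf K(\cU),\mathsf K(\cU^c)\}.
\]
The minimum may be replaced by the number of rounds.
\end{lemma}
\begin{proof}
For each $l$, mark the first event at which a counter reaches the first stage of block $l$. It is a training by a member of $\cG$. Phase $l<n$ consists of the events after mark $l$, up to and including mark $l+1$. During it, the largest counter in $\cU$ rises by $m+2$.

If nobody outside $\cU$ uploads in the phase, only trainings in $\cU$ can raise this counter. The same is true if nobody in $\cU$ uploads, because the others then cannot enter block $l$. So every phase contains either at least $m$ trainings by $\cU$, or uploads by both $\cU$ and $\cU^c$. Finally, the uploads of one round are consecutive, so they meet at most one phase.
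\end{proof}

\subsection{The Four Cases}
\emph{Case 1: $H^2\sum_{\cA}p_i^2/K_i\ge\frac14$.} Give each $i\in\cA$ a gated chain with
\[
\cG_i=\{i\},\quad n_i=\lceil4K_i\rceil+1,\quad m_i=\lceil T_i/K_i\rceil,
\]
and $\lambda_i$ proportional to $p_i^2/K_i$. Then $\lambda_in_i\le24p_i^2H^2$ and $n_im_i\le12T_i<12\sqrt{p_i}S$. The mean of $\mathsf T(\{i\})/m_i+\mathsf K(\{i\})$ is at most $2K_i$. By Lemma~\ref{le:count} and Markov's inequality, each chain is finished with probability at most $\frac12$. Lemma~\ref{le:scale} gives the bound.

\emph{Case 2: $H^2\sum_{\cB}p_i^2/K_i^2\ge\frac34$.} We use a weighted form of the alternating chains of \cite{arjevani,ws}. For $i\in\cB$ let $n=n_i=\lceil2K_i\rceil$ and $\eta=\frac18$. Take the stages $\{z_1\},\dots,\{z_{2n}\}$ and the constant $z_0=2n$. Let $f^{\rm o}$ and $f^{\rm e}$ be the sums of $\omega(z_{k-1}-z_k-2\eta)$ over odd and even $k$, respectively.

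User $i$ gets $f^{\rm o}$ and holds the odd stages. Every other user gets $\frac{p_i}{1-p_i}f^{\rm e}$ and holds the even stages. This is a chain, since a summand between two small stages has zero value and gradient. Finishing it takes $n$ uploads by user $i$, one for each odd stage. This has probability at most $\frac12$.

Both sums are $2$-smooth and $\sqrt{2n}$-Lipschitz. They vanish at the point with all $z_k=2n$, whose squared norm is $8n^3$. If $|z_{2n}|\le\eta$, Jensen's inequality gives $f^{\rm o}+f^{\rm e}\ge2n\,\omega(\frac{11}{16})\ge n/4$.

Take $\lambda_i$ proportional to $p_i^2/K_i^2$ with sum one, $\varrho_i^2=\lambda_iB^2/(8n_i^3)$ and $a_i=c_1\eps\lambda_i/(p_in_i)$. We have $n_i=O(\sqrt{p_i}S)$ and $\lambda_in_i^2=O(p_i^2H^2)$. Hence
\[
a_i/\varrho_i^2=O(c_1\beta),\quad a_i^2n_i/\varrho_i^2=O\big(c_1^2\min\{\delta^2,\lambda_i\beta\eps/p_i\}\big).
\]
Since $\frac{p_i}{1-p_i}\le2p_i\le1$ and $\sum_ip_i^2\le1$, every loss is $O(c_1\beta)$-smooth and $O(c_1\delta)$-Lipschitz. So Assumption~\ref{as} holds. A chain with a small last stage contributes at least $p_ia_in_i/4=c_1\eps\lambda_i/4$. Lemma~\ref{le:hide} gives the bound.

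If neither case applies, then \eqref{eq:C1} holds. So $\cA$ is not empty and \eqref{eq:C2} fails.

\emph{Case 3: $PH\le1$.} Here $W=1\le K_i$, so the failure of \eqref{eq:C2} gives $1\le\sum_iT_i<S$. Use one gated chain in which $\cG$ contains all users, $n=3$ and $m=\lceil S\rceil$. Finishing it takes at least $3m$ trainings, which has probability at most $\frac13$. Lemma~\ref{le:scale} applies.

\emph{Case 4: $PH>1$.} Let $\cQ=\{i:K_i/W\le T_i/(\sqrt PS)\}$. The failure of \eqref{eq:C2} gives $\sum_{\cQ}K_i<W=P^2H^2$ and $\sum_{\cQ^c}T_i<\sqrt PS$. As Case 1 does not apply,
\[
\Big(\sum_{\cA\cap\cQ}p_i\Big)^2\le\sum_{\cA}\frac{p_i^2}{K_i}\sum_{\cQ}K_i\le\frac{P^2}4 .
\]
So $\cG=\cA\setminus\cQ$ has data share $P_1\ge P/2$. Any $i\in\cG$ satisfies $K_i/W>T_i/(\sqrt PS)$ and $K_i\le T_i$, whence $W<\sqrt PS$.

Use one gated chain with this group, $n=\lceil4W\rceil+1$ and $m=\lceil\sqrt PS/W\rceil$. Then $n\le24P_1^2H^2$ and $nm\le12\sqrt PS\le17\sqrt{P_1}S$. The mean of $\mathsf T(\cQ^c)/m+\mathsf K(\cQ)$ is at most $2W$. By Lemma~\ref{le:count} with $\cU=\cQ^c$, the chain is finished with probability at most $\frac12$. Lemma~\ref{le:scale} completes the proof.\hfill$\square$

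\section{Proof of Lemma~\ref{le:call}}
We use the following guarantee for Nesterov's method \cite{nesterov}. On a smooth strongly convex function with condition number at most $\kappa$ and minimizer $\hat u$, its $t$th iterate satisfies
\begin{equation}\label{eq:agd}
\|u^{(t)}-\hat u\|^2\le2\kappa e^{-t/\sqrt\kappa}\|u^{(0)}-\hat u\|^2 .
\end{equation}
For $\|v\|\le B$ we also have
\begin{equation}\label{eq:lip}
\|\nabla F_i(v)\|\le2\beta B+\delta=(2S^2+H)\sqrt{\mu\eps}.
\end{equation}

A user in $\cC$ returns its exact gradient and $u_j=v$. This costs one training and one upload, and $q_j\le K_i$.

A user in $\cB$ minimizes $\psi_j(\cdot;v)$ from $v$ until the gradient norm is at most $\sqrt{\mu\eps}/N$. It returns that point $u_j$ and $\hat g_j=(v-u_j)/\gamma_j$. Then we can take $b_j=\sigma_j=\sqrt{\mu\eps}/N$ and $e_j=\eps/N^2$. The condition number is $1+p_iS^2/K_i^2$. So the call costs one upload and $\tO(\sqrt{p_i}S/K_i)\le\tO(T_i/K_i)$ trainings.

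It remains to treat the term from $\cA$, whose index we drop. Write $\psi=\psi(\cdot;v)$, let $u^*$ be its minimizer, and put $\nu^2=4W\mu\eps$. Note that $q^2=W$ and $\gamma\nu^2=4\eps$.

\emph{A run of $n$ steps.} Draw a helper $a$ with probability proportional to its summand in \eqref{eq:C2}. By \eqref{eq:C2}, this probability is at most that summand. Let $\tilde\psi$ be $\psi$ with $f$ replaced by $PF_a$. Then $\|\nabla\tilde\psi-\nabla\psi\|\le2P\delta\le\nu$.

In step $k$, the helper computes a point $u_k$, defined below, and uploads it with $\nabla F_a(u_k)$. Each $i\in\cA$ then reports $\nabla F_i(u_k)$ independently with probability $\pi_i'=\min\{1,K_i/W\}$. The BS forms
\[
g_k=P\nabla F_a(u_k)+\sum_{i\text{ reports}}\frac{p_i}{\pi_i'}\big(\nabla F_i(u_k)-\nabla F_a(u_k)\big).
\]
Given the past, $g_k$ has mean $\nabla f(u_k)$. By \eqref{eq:C1}, its variance is at most $4\delta^2W\sum_\cA p_i^2/K_i\le\nu^2$. Let $\bar g_k$ be the average of $g_1,\dots,g_k$, and let $z_k=v-\gamma\bar g_k$.

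The helper chooses $u_1$ with $\|\nabla\tilde\psi(u_1)\|\le\nu$. For $k\ge2$, put $y_k=((k-1)u_{k-1}+z_{k-1})/k$ and $\alpha_k=k(k-1)/\gamma$. The helper chooses $u_k$ with
\begin{equation}\label{eq:rel}
\|\nabla\tilde\psi(u_k)-d_k\|\le\tfrac12\|d_k\|,\qquad d_k=\alpha_k(y_k-u_k).
\end{equation}

To do so, it minimizes $\tilde\psi+\frac{\alpha_k}2\|\cdot-y_k\|^2$ from $y_k$. This function is $\alpha_k$-strongly convex and $\kappa\alpha_k$-smooth, where $\kappa=2+PS^2/(q^2k(k-1))$. By \eqref{eq:agd}, $\tO(\sqrt\kappa)$ trainings give $\|u_k-\hat u\|\le\|y_k-\hat u\|/(4\kappa)$. The left side of \eqref{eq:rel} is then at most $\frac14\alpha_k\|y_k-\hat u\|$, while $\|d_k\|\ge\frac34\alpha_k\|y_k-\hat u\|$.

By \eqref{eq:agd} and \eqref{eq:lip}, step 1 takes $\tO(1+\sqrt PS/q)$ trainings. The whole run therefore costs the helper $n$ uploads and $\tO(n+(1+\ln n)\sqrt PS/q)$ trainings.

\emph{Accuracy of a run.} The function
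\[
Q_k(u)=\sum_{l\le k}\Big[f(u_l)+\langle g_l,u-u_l\rangle+\frac{\|u-v\|^2}{2\gamma}\Big]
\]
equals $Q_k^*+\frac k{2\gamma}\|u-z_k\|^2$, where $Q_k^*$ is its minimum. Put $\Gamma_k=g_k+(u_k-v)/\gamma$, which has conditional mean $\nabla_k:=\nabla\psi(u_k)$. The $k$th summand is at least $\psi(u_k)+\langle\Gamma_k,u-u_k\rangle$. Hence for $k\ge2$,
\[
Q_k^*\ge Q_{k-1}^*+\psi(u_k)+\langle\Gamma_k,z_{k-1}-u_k\rangle-\frac{\gamma\|\Gamma_k\|^2}{2(k-1)} .
\]
Let $D_k=k\psi(u_k)-Q_k^*$. Convexity gives $\psi(u_k)-\psi(u_{k-1})\le\langle\nabla_k,u_k-u_{k-1}\rangle$. By the definitions of $y_k$ and $d_k$, it follows that
\[
\E D_k\le\E D_{k-1}+\frac{\gamma}{2(k-1)}\E\big[\|\nabla_k-d_k\|^2-\|d_k\|^2+\nu^2\big].
\]
By \eqref{eq:rel}, $\|\nabla_k-d_k\|\le\nu+\|d_k\|/2$, so the bracket is at most $3\nu^2$. Also $\E D_1=\frac\gamma2\E\|\Gamma_1\|^2\le\frac52\gamma\nu^2$. Thus $\E D_n\le4\gamma\nu^2(1+\ln n)$.

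Convexity of $f$ gives $\E Q_n(u^*)\le n\psi(u^*)$. Since $\psi(u^*)=\phi(v)$ and $u^*-z_n=\gamma(\bar g_n-\nabla\phi(v))$, we obtain
\begin{multline}\label{eq:run}
\E[\psi(u_n)-\phi(v)]+\frac\gamma2\E\|\bar g_n-\nabla\phi(v)\|^2\\
\le\frac{4\gamma\nu^2(1+\ln n)}n .
\end{multline}
Both terms on the left are nonnegative.

\emph{The call.} Let $J=\lceil\log_2q\rceil$ and $n_l=2^l\lceil q\Lambda^2\rceil$. Both $J$ and $\ln n_J$ are $O(\Lambda)$. Return $u_{n_0}$ and
\[
\hat g=\bar g_{n_0}+\sum_{l=1}^J\zeta_l2^l(\bar g_{n_l}-\bar g_{n_{l-1}}).
\]
Here the $\zeta_l\sim\mathrm{Bernoulli}(2^{-l})$ are independent. Each average comes from a separate run, which is executed only if it is needed.

By \eqref{eq:run}, $e=O(\eps)$. The mean of $\hat g$ is $\E\bar g_{n_J}$, so $b^2=O(\nu^2\Lambda/n_J)=O(\mu\eps)$. Each of the $J+1$ independent summands has variance $O(\nu^2\Lambda/n_0)$, so $\sigma^2=O(q\mu\eps)$. This proves \eqref{eq:V}.

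In expectation, a call makes $O(1)$ runs and $\tO(q)$ steps. So $q$ calls make $\tO(W)$ steps and $\tO(W+\sqrt PS)$ helper trainings. User $i$ reports in a step with probability at most $K_i/W$. It is the helper of a run with probability at most $\min\{K_i/W,T_i/(\sqrt PS)\}$. Its expected cost is therefore $\tO(K_i)$ uploads and $\tO(T_i)$ trainings.\hfill$\square$

\section{Proof of Theorem~\ref{th:up}}
\emph{Inner loop.} Fix $\ell$ and condition on $c_\ell$. Let $x^\circ$ minimize $\Phi+\frac\lambda2\|\cdot-c_\ell\|^2$ over $X$. Let $\tilde\phi_j\ge0$ be $\phi_j$ minus its tangent at $x^\circ$. It is convex and $\lambda q_j^2$-smooth. In one iteration, write
\[
\tilde g=g-\nabla\Phi(x^\circ),\quad\nabla=\sum_j\nabla\tilde\phi_j(v_j),\quad\Delta=z^+-z .
\]
The optimality conditions of $z^+$ and $x^\circ$ give
\begin{multline*}
\theta\langle\tilde g,z^+-x^\circ\rangle+\tfrac\lambda2\|\Delta\|^2+\tfrac{(1+2\theta)\lambda}2\|z^+-x^\circ\|^2\\
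\le\tfrac\lambda2\|z-x^\circ\|^2 .
\end{multline*}
Smoothness and $\theta^2\sum_jq_j^2=\frac1{36}$ give
\[
\sum_j\tilde\phi_j(y_j^+)\le\sum_j\tilde\phi_j(v_j)+\theta\langle\nabla,\Delta\rangle+\tfrac\lambda4\|\Delta\|^2 .
\]
Add these and use $\theta\langle\nabla-\tilde g,\Delta\rangle\le\frac\lambda4\|\Delta\|^2+\frac{\theta^2}\lambda\|\nabla-\tilde g\|^2$. This yields
\begin{multline}\label{eq:step}
\sum_j\tilde\phi_j(y_j^+)+\tfrac{(1+2\theta)\lambda}2\|z^+-x^\circ\|^2\le\sum_j\tilde\phi_j(v_j)\\
+\tfrac\lambda2\|z-x^\circ\|^2+\theta\langle\tilde g,x^\circ-z\rangle+\tfrac{\theta^2}\lambda\|\nabla-\tilde g\|^2 .
\end{multline}

Put $b=\sum_jb_j$ and $I_j=\|\nabla\phi_j(v_j)-\nabla\phi_j(x_j)\|^2$, with $x_j$ taken before its renewal. The conditional mean of $\tilde g$ is within $b$ of $\nabla$. Hence
\[
\E\langle\tilde g-\nabla,x^\circ-z\rangle\le\tfrac\lambda2\E\|z-x^\circ\|^2+\tfrac{b^2}{2\lambda}.
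\]
The coins $\xi_j'$ are independent of the past, so $\E\|s_j-\nabla\phi_j(x_j)\|^2\le\sigma_j^2$ at all times. The summands of $g$ are conditionally independent, so
\[
\E\|\nabla-\tilde g\|^2\le b^2+\sum_j\frac3{\pi_j}(2\sigma_j^2+\E I_j).
\]

By the definition of $v_j$,
\begin{multline*}
\theta(x^\circ-z)=\theta(x^\circ-v_j)+\pi_j(x_j-v_j)\\
+(1-\theta-\pi_j)(y_j-v_j).
\end{multline*}
Apply convexity to the first and third parts. For the second, use that a convex $\lambda q_j^2$-smooth function exceeds its tangent at $v_j$ by at least $I_j/(2\lambda q_j^2)$ at $x_j$. Since $\tilde\phi_j(x^\circ)=0$,
\begin{multline*}
\tilde\phi_j(v_j)+\theta\langle\nabla\tilde\phi_j(v_j),x^\circ-z\rangle\\
\le\pi_j\tilde\phi_j(x_j)+(1-\theta-\pi_j)\tilde\phi_j(y_j)-\frac{\pi_jI_j}{2\lambda q_j^2}.
\end{multline*}
As $\pi_j^2\ge6\theta^2q_j^2$, the terms with $I_j$ have a nonpositive sum. So the expected right side of \eqref{eq:step} is at most the expectation of
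\begin{multline*}
\sum_j\big[\pi_j\tilde\phi_j(x_j)+(1-\theta-\pi_j)\tilde\phi_j(y_j)\big]\\
+\tfrac{(1+\theta)\lambda}2\|z-x^\circ\|^2+\theta V/\lambda .
\end{multline*}

Let $k_j=1+\theta/(2\pi_j)\le\frac76$ and
\[
\Theta=\sum_j\big[\tilde\phi_j(y_j)+k_j\tilde\phi_j(x_j)\big]+\tfrac{(1+2\theta)\lambda}2\|z-x^\circ\|^2 .
\]
The anchor $x_j$ becomes the old $y_j$ with probability $\pi_j$. In the resulting bound on $\E\Theta^+$, the coefficient of $\tilde\phi_j(y_j)$ is $1-\theta/2$ and that of $\tilde\phi_j(x_j)$ is $k_j-\theta/2$. Therefore
\begin{equation}\label{eq:contr}
\E\Theta^+\le(1-\theta/3)\E\Theta+\theta V/\lambda .
\end{equation}

\emph{Outer loop.} Let $\Phi^*=\min_X\Phi\le F(w^*)$ and
\[
m_\ell=\min_{x\in X}\big\{\Phi(x)+2^{\ell-1}\mu\|x-c_\ell\|^2\big\}-\Phi^*.
\]
Then $m_0\le\eps/2$ and $\frac\lambda2\|c_\ell-x^\circ\|^2\le m_\ell$. The inner loop starts with $\Theta\le Z^2\lambda\|c_\ell-x^\circ\|^2/12\le Z^2m_\ell/6$. By \eqref{eq:contr}, it ends with
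\[
\lambda\E\|c_{\ell+1}-x^\circ\|^2\le m_\ell/L+6V/\lambda .
\]
Evaluating the next objective at $x^\circ$ gives $m_{\ell+1}\le m_\ell+\lambda\|c_{\ell+1}-x^\circ\|^2$. Hence, by \eqref{eq:V},
\[
\E m_L\le(1+1/L)^L(\eps/2+12V/\mu)=O(\eps).
\]

Since $\|\nabla\phi_j\|\le\|\nabla f_j\|$ pointwise, \eqref{eq:lip} shows that $\Phi$ is $(2S^2+H)\sqrt{\mu\eps}$-Lipschitz on $X$. Young's inequality and the choice of $L$ give
\[
\Phi(c_L)-\Phi^*\le m_L+2^{-L-1}(2S^2+H)^2\eps\le m_L+\eps .
\]
Lemmas~\ref{le:conv} and \ref{le:call} now yield $\E F(\hat w)\le F(w^*)+O(\eps)$.

\emph{Cost.} The expected number of calls to term $j$ is $1+L(1+2\pi_j\lceil3Z\ln(Z^2L)\rceil)=\tO(q_j)$. Lemma~\ref{le:call} gives the stated budgets. The number of operations and all coefficients are bounded independently of $d$, and $\|\nabla F_i(w)\|\le\beta(\|w\|+B)+\delta$. So all points lie in a ball as required in Section II.\hfill$\square$

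\section{Proofs of Corollaries~\ref{co:delay} and \ref{co:rounds}}
We first bound the rounds and the depth of Algorithm~\ref{alg} for equal users. If all users are in $\cB$ or all in $\cC$, the calls of one iteration fit in one round. There are $\tO(Z)=\tO(\sqrt NK)$ rounds, each of depth $\tO(1+S/(\sqrt NK))$. If all users are in $\cA$, each step of a run takes two rounds. There are then $\tO(W)$ rounds, and the depth is $\tO(W+S)$, in expectation. Here $W\le NK$ by \eqref{eq:C2}. In every case the expected depth is $\tO(NK+S)$.

\emph{Corollary~\ref{co:delay}.} Let $\eps$ equal \eqref{eq:delay}. By Corollary~\ref{co:eq}, the budgets $(T,K)$ are $\eps$-adequate. We have $t_{tr}S\le t_{tot}$ and $t_{tr}NK\le t_{cm}NK\le t_{tot}$. Theorem~\ref{th:up} and the depth bound prove attainability.

For the lower bound, relabel the users uniformly at random before running the given algorithm. Each user then makes at most $t_{tot}/(Nt_{cm})$ uploads in expectation, and the energy limit still holds. Theorem~\ref{th:low}, with the remark on $K_i>T_i$ in Appendix~B, gives the first term of \eqref{eq:delay}.

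For the second term, choose $\eps$ so that $S=t_{tot}/t_{tr}\ge1$, and take the chain of Case 3. The largest counter never exceeds the depth, whose mean is at most $S$. So the chain is finished with probability at most $\frac13$, and Lemma~\ref{le:scale} applies.

\emph{Corollary~\ref{co:rounds}.} Take $M$ disjoint groups of $\lfloor N/M\rfloor$ users, so that $P_j\ge1/(2M)$. Set
\[
\lambda_j=1/M,\quad n_j=\lceil6R\rceil+1,\quad m_j=\lceil S/(R\sqrt M)\rceil .
\]
Since $RM\le H^2\le S$, we have $\lambda_jn_j\le8H^2/M^2$ and $n_jm_j\le16S/\sqrt M$. Thus \eqref{eq:par} holds.

At least half of the groups satisfy $\E\mathsf T(\cG_j)\le2S/\sqrt M\le2Rm_j$. For these, the sum of $\mathsf T(\cG_j)/m_j$ and the number of rounds has mean at most $3R$. By Lemma~\ref{le:count}, their chains are finished with probability at most $\frac12$. Lemma~\ref{le:scale} gives the lower bound. The converse follows by running Algorithm~\ref{alg} at the two corners \eqref{eq:corners}.\hfill$\square$

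\end{document}
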